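\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Paff}{\mathbb{P}}
\newcommand{\Sym}{\mathrm{Sym}_d}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title[Spin-cycled Geometric Multi-Resolution Analysis]{Spin-Cycled Geometric Multi-Resolution Analysis: Nearly Sharp Bounds for Regular Forests on Smooth Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
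A Geometric Multi-Resolution Analysis approximates a $d$-dimensional manifold by principal planes on cells of diameter $h$. Its error is of order $h^2$, however smooth the manifold is. Allard, Chen and Maggioni proposed averaging over several trees, and left the analysis open. We determine how much this can gain on a smooth closed manifold with a smooth positive density. We consider $T$ trees with well-shaped cells of a common scale and thin boundaries, and nonnegative cell weights whose sum at each point is comparable to one. The error is always at least of order $h^2/T^2+h^4$. In every dimension we construct forests that attain this bound, up to a logarithmic factor that appears only when $T$ is near $1/h$. Equal weights suffice on tori and on compact subsets of a chart. The cells are unions of simplices, possibly disconnected, designed so that the jumps of their errors cancel to leading order. By contrast, if $d\ge2$ and the cells are boxes in a chart around a point with injective second fundamental form, the uniform error is at least of order $h^2/T$. Within our class of forests, the number of planes needed for precision $\epsilon$ is $\epsilon^{-(d+1)/4}$ up to logarithms, against $\epsilon^{-d/2}$ for one tree.
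\end{abstract}

\maketitle

\section{Introduction}

We study how far the approximation theorem for Geometric Multi-Resolution Analyses (GMRA) can be improved by using several trees. A GMRA \cite{ACM} cuts a $d$-dimensional manifold $\M\subset\R^D$ into cells of diameter about $h=2^{-j}$, and projects each cell onto its principal $d$-plane. The error is $O(h^2)$ for $\mathcal C^2$ manifolds \cite[Theorem 2.3]{ACM}, and more smoothness does not improve it. In \cite[Sec.~6.4]{ACM} it is suggested to build several trees and average their outputs, a procedure called \emph{spin-cycling}; its study is left to future work. Two questions arise: which order can such an average reach, and how many trees does it need? They touch three lines of research.

{\bf Multi-scale approximation of manifolds}.
Finite-sample and noisy versions of GMRA are analyzed in \cite{MMS}, and adaptive partitions in \cite{LM}. Both works concern a single tree. The expansion of local covariances in terms of curvature is developed in \cite{LMR}. Higher orders of approximation are available if planes are replaced by local polynomials \cite{SL}. Here we keep the local operation of \cite{ACM} unchanged, and choose only the cells and the weights of the average.

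{\bf Averages of piecewise constant approximations}.
Averaging over translated grids goes back to averaged shifted histograms \cite{Scott} and to translation-invariant denoising \cite{CD}. On the line, $T$ equally spaced shifts reduce the bias of a histogram from $h$ to $h/T+h^2$. The doubling of the order is also known for several purely random forests \cite{AG,MGS}; see \cite{HLLW} for randomly transformed histograms, and \cite{LHM} for tree ensembles for functions on manifolds. With independent trees, the fluctuation around the infinite forest decays like $T^{-1/2}$ \cite{AG}.

{\bf Sums of piecewise linear functions}.
Davydov and Rabarison \cite{DR} showed that a sum of piecewise linear functions on a few anisotropic partitions can beat the order attainable on one partition. We borrow from this circle of ideas the splitting of a quadratic form into ridge functions. In \cite{DR} the linear pieces are free parameters. In a GMRA each plane is dictated by its cell, and this is the main difficulty.

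The piecewise constant case suggests that the order should rise from two to four. It does not tell us the dependence on $T$. On a cubic grid, the error of a constant fit is, to leading order, a sum of functions of one variable, and $T$ diagonal shifts refine all of them at once. The error of a linear fit also contains the discontinuous products $(\{y_i\}-\frac12)(\{y_j\}-\frac12)$, where $\{\cdot\}$ is the fractional part. These are much harder to average away.

In this paper we take $\M$ smooth and closed, with a smooth positive density, and consider the regular weighted forests of Definition \ref{d:forest}. We show that the best error attainable with $T$ trees at scale $h$ is
\begin{equation}\label{e:law}
\frac{h^2}{T^2}+h^4,
\end{equation}
up to constants, and up to a logarithmic factor when $T$ is within a polylogarithmic factor of $1/h$. Thus, until the floor $h^4$ is approached, $T$ well-chosen trees are as accurate as one tree with $T^d$ times as many cells. Weights that vary from cell to cell serve only to glue charts together: they are not needed on tori, or on a compact subset of a chart.

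The main step is an exact identity in $\R^d$. There are finitely many periodic partitions, with cells made of simplices, for which the average of the least-squares errors of any quadratic is a \emph{continuous} sum of ridge functions. The shape of the cells matters. If $d\ge2$ and the second fundamental form is injective at a point, then cells that are boxes in a chart around that point, of whatever orientations, leave a uniform error of order at least $h^2/T$. To our knowledge, the identity, the law \eqref{e:law} and the obstruction for boxes are new. All results concern the population construction; we do not treat sampling or noise.

Sec.~\ref{s:construction} defines forests and states the two main theorems. Sec.~\ref{s:algorithms} describes the nearly optimal forest. Sec.~\ref{s:examples} discusses other forests, including those made of boxes, and Sec.~\ref{s:representation} draws the consequences for dictionary size. Open questions are collected in Sec.~\ref{s:future}, and the longer proofs in the Appendix.

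\section{Construction of spin-cycled Geometric Multi-Resolution Analyses}\label{s:construction}

Throughout, $\M\subset\R^D$ is a compact connected $\mathcal C^\infty$ submanifold without boundary, of dimension $d\ge1$. We write $\rho$ for its geodesic distance, and let $\mu$ be a probability measure with a smooth positive density. A chart is a diffeomorphism $F$ from an open set $\Omega\subseteq\R^d$ onto an open subset of $\M$. Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ may depend on $\M$, $\mu$, the charts and the regularity constant $A$ below, but never on $h$ or $T$.

\subsection{Forests}
Only one level of each tree enters the average, so we describe a tree by that level.

\begin{defn}\label{d:partition}
An {\bf $A$-regular partition at scale $h$} is a finite family $\cP$ of disjoint open subsets of $\M$, called cells, such that, with $\partial\cP:=\M\setminus\bigcup_{C\in\cP}C$,
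\begin{itemize}
\item[(i)] every cell has diameter at most $Ah$ and contains a ball of radius $h/A$;
\item[(ii)] $\mu\{x:\rho(x,\partial\cP)\le\eta h\}\le A\eta$ for every $\eta>0$.
\end{itemize}
\end{defn}

Condition (i) is the shape condition of \cite[Definition 2.1]{ACM}; as there, cells need not be connected. Condition (ii) is an additional requirement, which excludes fractal boundaries. Coarser levels of a tree can be formed by grouping cells around coarser nets, as in \cite{Christ}; they play no role below.

For small $h$, the Euclidean Voronoi cells in $\M$ of a maximal $h$-separated subset of $\M$ form a regular partition, with $A$ independent of $h$. Indeed, (i) is clear. The boundary consists of $O(h^{-d})$ pieces of diameter $O(h)$, each lying in a hyperplane whose normal is a short chord, hence almost tangent to $\M$. This gives (ii).

For a cell $C$, let $c_C$ be the mean of $\mu$ conditioned on $C$, and $P_C$ the orthogonal projection onto the top $d$ eigenvectors of its covariance. The GMRA projection and its residual are
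\[
\Paff_C(x):=c_C+P_C(x-c_C),\qquad r_C(x):=x-\Paff_C(x).
\]

\begin{defn}\label{d:forest}
An {\bf $A$-regular forest} $\cF$ with $T$ trees at scale $h$ consists of $A$-regular partitions $\cP_1,\dots,\cP_T$ at scale $h$ and weights $w_{t,C}\ge0$, $C\in\cP_t$, such that
\[
W(x):=\sum_{t}\sum_{C\in\cP_t}w_{t,C}1_C(x)\in[A^{-1},A]\qquad\text{for a.e. }x.
\]
Its {\bf spin-cycled projection} and its errors are
\[
P_\cF(x):=\frac1{W(x)}\sum_{t}\sum_{C\in\cP_t}w_{t,C}1_C(x)\,\Paff_C(x),\qquad
\Err_p(\cF):=\|x-P_\cF(x)\|_{L^p(\mu)}.
\]
The forest has {\bf equal weights} if $w_{t,C}=1/T$ for all $t$ and $C$.
\end{defn}

\subsection{Local singular value decompositions}
Let $\Sym$ be the space of symmetric $d\times d$ matrices, with the trace inner product. For a nonempty bounded open $S\subset\R^d$, let $q_S:\R^d\to\Sym$ be $y\otimes y$ minus its best affine approximation in $L^2(S)$. Then $q_{u+hS}(u+hz)=h^2q_S(z)$. If $Y$ is uniform on $S$, with mean zero and covariance $\Sigma$, then
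\begin{equation}\label{e:q}
q_S(y)=y\otimes y-\Sigma-\E\big[(Y^*\Sigma^{-1}y)\,Y\otimes Y\big].
\end{equation}
For a chart $F$, define the linear map $H_u:\Sym\to\R^D$ by letting $H_u[z\otimes z]$ be the normal component of $\frac12D^2F(u)[z,z]$. This is half of the second fundamental form. We need the following form of the usual perturbation expansion (compare \cite{LMR}).

\begin{lem}\label{l:pca}
Let $K\subset\Omega$ be compact and $A'\ge1$. There is $h_0>0$ with the following property. For every open $S\subset\{|z|\le A'\}$ containing a ball of radius $1/A'$, there is a smooth function $R_S(u,h,z)$, defined for $u$ near $K$, $|h|\le h_0$ and $|z|\le A'$, such that
\begin{equation}\label{e:R}
r_{F(u+hS)}\big(F(u+hz)\big)=h^2R_S(u,h,z),\qquad 0<h\le h_0.
\end{equation}
Its derivatives of each order are bounded independently of $S$. Moreover,
\begin{itemize}
\item[(a)] $R_S(u,0,z)=H_u[q_S(z)]$;
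\item[(b)] $\partial_hR_S(u,0,\cdot)$ is a polynomial of degree at most $3$, with integral zero over $S$.
\end{itemize}
\end{lem}

\subsection{Approximation for manifolds}
We start with the limits of spin-cycling.

\begin{thm}\label{t:lower}
For every $A\ge1$ there is $h_0>0$ such that every $A$-regular forest with $T$ trees at a scale $h\le h_0$ satisfies
\[
\Err_1(\cF)\gtrsim\frac{h^2}{T^2}+h^4.
\]
\end{thm}

The bound holds for each individual $(\M,\mu)$, and the forest may be tailored to it. The term $h^4$ comes from a positivity identity and does not use the thinness of the boundaries. The term $h^2/T^2$ comes from a crude count: the common refinement of $T$ regular partitions leaves many balls of radius $\asymp h/T$ uncut. Our main result is that this count gives the truth in every dimension.

\begin{thm}\label{t:upper}
There are $A\ge1$ and $h_0>0$, depending on $(\M,\mu)$, such that for all $h\le h_0$ and $T\ge1$ some $A$-regular forest with at most $T$ trees at scale $h$ satisfies
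\begin{equation}\label{e:upper}
\Err_\infty(\cF)\lesssim\frac{h^2}{T^2}+\frac{h^3\log^{d+1}(2T)}{T}+h^4.
\end{equation}
The forest may be taken with equal weights if $\M$ is diffeomorphic to a torus. The same is true for every $\M$ if the error is measured only on a fixed compact subset of a chart; the constants then depend on that subset.
\end{thm}

The middle term of \eqref{e:upper} is dominated by the other two unless
\[
h^{-1}\log^{-(d+1)}(1/h)\le T\le h^{-1}\log^{d+1}(1/h).
\]
Outside this window, and for $A$ large enough, the best error is therefore $\asymp h^2/T^2+h^4$ in every $L^p$, $1\le p\le\infty$. Inside it the two bounds differ by a factor $O(\log^{d+1}(1/h))$. In particular, spin-cycling saturates at order four, and the number of trees needed to get there is $1/h$ up to logarithms, for every $d$.

\section{Algorithms}\label{s:algorithms}

The forest of Theorem \ref{t:upper} is built in three steps: we design cells in $\R^d$, choose translations, and transfer the result to $\M$. The first two steps do not depend on $\M$.

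\subsection{Cells whose jumps cancel}
Let $\cL$ be the set of the $d(d+1)/2$ linear forms $y_i$ and $y_i-y_j$, $i<j$. The hyperplanes $\{\ell=k\}$, $\ell\in\cL$, $k\in\Z$, cut $\R^d$ into the open simplices of the Freudenthal triangulation \cite{Fr}. These are the integer translates of the $d!$ simplices $\{0<y_{\pi(1)}<\dots<y_{\pi(d)}<1\}$, which we call the \emph{types}.

The squares $\ell^2$ are a basis of the quadratic forms. Hence $y\otimes y=\sum_{\ell\in\cL}\ell(y)^2B_\ell$, with rational $B_\ell\in\Sym$. Let
\begin{equation}\label{e:target}
b(s):=\{s\}^2-\{s\}+\frac16=\sum_{k\ne0}\frac{e^{2\pi iks}}{2\pi^2k^2},\qquad
q^\star(y):=\sum_{\ell\in\cL}b(\ell(y))B_\ell.
\end{equation}
The function $q^\star$ is continuous, $\Z^d$-periodic and of mean zero. On each simplex it differs from $y\otimes y$ by an affine function.

A \emph{simplicial partition} $\cS$ is a grouping of the simplices into cells, each a finite union of simplices, that is invariant under $L\Z^d$ for some integer $L\ge1$. We put $q_\cS:=\sum_{S\in\cS}1_Sq_S$.

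\begin{prop}\label{p:design}
For every $d$ there are simplicial partitions $\cS_1,\dots,\cS_m$, not necessarily distinct, such that
\[
\frac1m\sum_{i=1}^mq_{\cS_i}=q^\star\qquad\text{a.e. in }\R^d.
\]
\end{prop}

Fix such partitions and a common period $L\ge d$, and shrink them by the factor $L$. We keep the names $\cS_i$ for the shrunken partitions. They are $\Z^d$-periodic, their cells are unions of \emph{small simplices} (the original ones divided by $L$), and
\begin{equation}\label{e:design}
\frac1m\sum_{i=1}^mq_{\cS_i}(y)=L^{-2}q^\star(Ly)\qquad\text{a.e.}
\end{equation}
Let $\cS_i^0$ contain one cell from each of the finitely many $\Z^d$-orbits in $\cS_i$.

\subsection{Translations}
We use a rank-one lattice rule. Its existence follows from the averaging argument of Korobov and Hlawka, see \cite[Ch.~5]{Nie}.

\begin{lem}\label{l:shifts}
For every prime $N>\max(L,2|\cL|)$ there is $g\in\Z^d$ such that the translations $s_k:=kg/N$, $0\le k<N$, have the following properties, uniformly in $y\in\R^d$.
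\begin{itemize}
\item[(a)] $\big|\frac1N\sum_kq^\star(L(y-s_k))\big|\lesssim N^{-2}$.
\item[(b)] If $\tau$ is a small simplex and $\psi$ is a polynomial of degree at most $3$, then
\[
\Big|\frac1N\sum_k\sum_{\lambda\in\Z^d}(1_\tau\psi)(y-s_k-\lambda)-\int_\tau\psi\Big|\lesssim\frac{\log^{d+1}N}{N}\,\sup_\tau|\psi|.
\]
\end{itemize}
\end{lem}

\subsection{Assembling the forest}\label{s:assembling}
Fix finitely many charts covering $\M$, and a smooth partition of unity subordinate to them. Let $F$ be one of the charts, and $\chi\in\mathcal C^\infty_c(\Omega)$ its cutoff, read in coordinates. Choose a compact neighborhood $K_1$ of $\operatorname{supp}\chi$ and a compact neighborhood $K_2\subset\Omega$ of $K_1$. For each $i\le m$ and $k<N$ we form one tree as follows.
\begin{itemize}
\item[1.] For every \emph{anchor} $u'\in h(s_k+\Z^d)\cap K_2$ and every $S\in\cS_i^0$, take the cell $F(u'+hS)$, with weight $\chi(u')/(mN)$. Let $\M'$ be the closure of the union of these cells.
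\item[2.] Take a Voronoi partition of $\M$ at scale $h$. Each Voronoi cell disjoint from $\M'$ becomes a new cell, with weight zero. Every other Voronoi cell $V$ meets a cell from step 1; add $V\setminus\M'$ to one such cell.
\end{itemize}
The result satisfies condition (i) of Definition \ref{d:partition}. Its boundary lies in the Voronoi boundary together with the image, over a fixed compact subset of $\Omega$, of $|\cL|$ families of parallel hyperplanes with spacing $\asymp h$. So it satisfies (ii) as well. For small $h$, the set $\M'$ contains a fixed neighborhood of $F(K_1)$. Hence step 2 changes no cell that meets $F(K_1)$, and these include all cells of positive weight.

The forest consists of these $mN$ trees for each chart. Every point of a cell is within $O(h)$ of the image of its anchor, so $W=1+O(h)$. The forest is therefore $A$-regular, with $A$ independent of $h$ and $N$.

\section{Examples and variations}\label{s:examples}

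\subsection{The circle}
Cut the unit circle into arcs of length $h$. At angle $\phi$ from the midpoint of an arc, the residual is $\cos\phi-\E\cos\phi$ times the outer normal at the midpoint, where $\E$ is the average over $|\phi|\le h/2$. The average over all rotations of the partition is radial, of length $\operatorname{Var}(\cos\phi)=h^4/720+O(h^6)$. So the error of the infinite forest equals the mean \emph{squared} error of one tree. Identity \eqref{e:positivity} below is the general form of this fact.

\subsection{Independent trees}
Let $\cP_1,\dots,\cP_T$ be i.i.d.\ random $A$-regular partitions, with equal weights, and let $r$ be the residual of one of them. The variance decomposition used in \cite[Proposition 1]{AG}, together with Theorem \ref{t:lower} for one tree, gives
\[
\E\,\Err_2(\cF)^2=\frac1T\,\E\|r\|_{L^2}^2+\Big(1-\frac1T\Big)\|\E r\|_{L^2}^2\gtrsim\frac{h^4}T.
\]
Independent randomization thus needs $T\gtrsim h^{-4}$ to reach root mean square error $O(h^4)$.

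\subsection{Boxes}
Classical spin-cycling translates a grid of cubes. The next result covers this case. It also allows each cell to have its own orientation and proportions, and to be a union of several boxes.

\begin{thm}\label{t:boxes}
Let $d\ge2$ and $A\ge1$. Let $F$ be a chart with $H_{u_0}$ injective at some $u_0\in\Omega$, and let $U$ be a neighborhood of $F(u_0)$. There is $h_0>0$ such that the following holds for every $A$-regular forest with $T$ trees at a scale $h\le h_0$. Suppose that, for each cell $C$ of positive weight contained in $U$, the set $F^{-1}(C)$ is, up to a null set, a union of at most $A$ non-overlapping centrally symmetric convex polytopes, each with at most $A$ facets. Then
\[
\Err_\infty(\cF)\gtrsim\frac{h^2}T+h^4.
\]
Conversely, if $A$ is large and $U$ is small enough, there are such forests, with at most $T$ trees, for which $\Err_\infty(\cF)\lesssim h^2T^{-1}\log^{d+1}(2T)+h^4$.
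\end{thm}

Injectivity of $H_{u_0}$ means that the first and second partial derivatives of $F$ at $u_0$ are linearly independent. This is a generic condition when $D\ge d(d+3)/2$. Under it, boxes need about $h^{-2}$ trees to reach uniform error $O(h^4)$, while the cells of Proposition \ref{p:design} need about $h^{-1}$. The proof uses a cancellation between opposite facets, in the spirit of the translation invariants of Hadwiger and Glur \cite{HG}. A simplex of dimension $d\ge2$ has no parallel facets, and so escapes the argument.

\section{Data representation and compression}\label{s:representation}

Each cell contributes a center and $d$ basis vectors to the dictionary. We therefore measure the size of a forest by its total number of cells, which is $\asymp Th^{-d}$. One tree needs $\asymp\epsilon^{-d/2}$ cells for precision $\epsilon$, in agreement with \cite[Sec.~7]{ACM}.

\begin{cor}\label{c:size}
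Fix $A$ large enough and then $h_0$ small enough. Let $n(\epsilon)$ be the least size of an $A$-regular forest, at any scale $h\le h_0$, with $\Err_\infty\le\epsilon$. As $\epsilon\to0$,
\[
\epsilon^{-(d+1)/4}\lesssim n(\epsilon)\lesssim\epsilon^{-(d+1)/4}\log^{d+1}(1/\epsilon).
\]
Under the hypotheses of Theorem \ref{t:boxes}, a forest with $\Err_\infty\le\epsilon$ has size $\gtrsim\epsilon^{-(d+2)/4}$.
\end{cor}

\begin{proof}
Theorem \ref{t:lower} forces $h\lesssim\epsilon^{1/4}$ and $T\gtrsim h\epsilon^{-1/2}$. Hence $Th^{-d}\gtrsim\epsilon^{-1/2}h^{1-d}\gtrsim\epsilon^{-(d+1)/4}$. For the upper bound, apply Theorem \ref{t:upper} with $h$ a small multiple of $\epsilon^{1/4}$ and $T=\lceil h^{-1}\log^{d+1}(1/h)\rceil$. Finally, Theorem \ref{t:boxes} forces $T\gtrsim h^2/\epsilon$, so that $Th^{-d}\gtrsim\epsilon^{-1}h^{2-d}\gtrsim\epsilon^{-(d+2)/4}$.
\end{proof}

For a surface as in Theorem \ref{t:boxes}, forests of boxes thus gain nothing over the size $\epsilon^{-1}$ of one tree, whereas our forests need about $\epsilon^{-3/4}$ cells. The saving concerns the dictionary only: each point now has $T$ sets of coefficients. Also, the lower bounds concern averages of local projections, and say nothing about other dictionaries or about polynomial patches.

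\section{Future work}\label{s:future}

Several questions remain open.
\begin{itemize}
\item \textbf{The logarithmic window}. The logarithms come from the jumps of the third-order term of the residual. A stronger version of Proposition \ref{p:design} might cancel these too.
\item \textbf{Simpler cells}. We have not estimated $m$ and $L$ in terms of $d$, and our cells may be disconnected. We do not know whether general convex cells can attain \eqref{e:law}.
\item \textbf{Equal weights}. We do not know whether \eqref{e:upper} can be attained globally with equal weights on every closed manifold.
\item \textbf{Several scales}. Our forests are tuned to one scale. One may ask for trees that are optimal at all levels at once, and for lower bounds when cells of very different sizes are mixed.
\end{itemize}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{l:pca}]
Let $\vartheta$ be the density of $\mu$ in the chart. Let $\pi_h$ be the probability measure on $S$ proportional to $\vartheta(u+hz)\,dz$, and put
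\[
X_h(z):=\int_0^1DF(u+shz)z\,ds,\qquad\text{so that}\qquad F(u+hz)=F(u)+hX_h(z).
\]
The mean $\bar X_h$ and the covariance of $X_h$ under $\pi_h$ are smooth in $(u,h)$, also at $h=0$, with derivatives bounded independently of $S$. At $h=0$ the range of the covariance is the tangent space. Its $d$ nonzero eigenvalues are bounded below, because $S$ is bounded and contains a ball of fixed radius. By the contour integral formula for spectral projections, the projection $P_h$ onto the top $d$ eigenvectors is well defined and smooth for small $|h|$, with uniform bounds. Hence
\[
\Xi_h(z):=(I-P_h)\big(X_h(z)-\bar X_h\big)
\]
is smooth. It vanishes at $h=0$, so $\Xi_h=hR_S$ with $R_S$ smooth. The left side of \eqref{e:R} is $h\Xi_h(z)$, which proves \eqref{e:R}.

Differentiating $\Xi_h$ at $h=0$ shows that $R_S(u,0,z)$ is $H_u[z\otimes z]$ plus an affine function of $z$. Since $P_h$ commutes with the covariance,
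\[
\int\Xi_h\,d\pi_h=0,\qquad\int\Xi_h\otimes P_h(X_h-\bar X_h)\,d\pi_h=0.
\]
Divide by $h$ and let $h\to0$. As $DF(u)$ is injective, $R_S(u,0,\cdot)$ is orthogonal in $L^2(S)$ to all affine functions. This proves (a).

The function $\partial_h^kX_h|_{h=0}$ is a polynomial of degree at most $k+1$ in $z$. Hence $\partial_hR_S(u,0,\cdot)=\frac12\partial_h^2\Xi_h|_{h=0}$ is a polynomial of degree at most $3$. Differentiating the identity $\int_SR_S(u,h,z)\vartheta(u+hz)\,dz=0$ at $h=0$ gives
\[
\vartheta(u)\int_S\partial_hR_S(u,0,z)\,dz=-\int_SH_u[q_S(z)]\,(\nabla\vartheta(u)\cdot z)\,dz=0.
\]
This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
We use an elementary fact. If $\partial_1^2\varphi\ge\kappa>0$ on a coordinate cube $Q'$ of side $\delta$, then
\begin{equation}\label{e:convex}
\int_{Q'}|\varphi|\ge\frac{\kappa\delta^2}{54}|Q'|.
\end{equation}
To see this, note that the second difference of $\varphi$ with step $\delta e_1/3$ is at least $\kappa\delta^2/9$, and integrate over the middle third of $Q'$.

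Let $x_0=F(u_0)$ be a point of $\M$ farthest from the origin, and let $\nu:=-x_0/|x_0|$. Then $\nu$ is normal at $x_0$, and the second derivative test gives $\langle\nu,H_{u_0}[e_1\otimes e_1]\rangle>0$. By Lemma \ref{l:pca}, $\partial_1^2(r_C\circ F)(u)=2H_u[e_1\otimes e_1]+O(h)$ for $u\in F^{-1}(C)$ near $u_0$. So there are a cube $Q$ around $u_0$ and $\kappa>0$ such that, for small $h$ and every cell $C$ meeting $F(Q)$,
\begin{equation}\label{e:curved}
\partial_1^2\langle\nu,r_C\circ F\rangle\ge\kappa\qquad\text{on }F^{-1}(C).
\end{equation}

\emph{The term $h^4$.} We have $\int_Cr_C\,d\mu=0$ and $\langle r_C(x),x-c_C\rangle=|r_C(x)|^2$. Therefore
\begin{equation}\label{e:positivity}
\int_\M W(x)\,\langle x-P_\cF(x),x\rangle\,d\mu(x)=\sum_{t,C}w_{t,C}\int_C|r_C|^2\,d\mu.
\end{equation}
The left side is at most $A|x_0|\Err_1(\cF)$. If $C$ meets $F(Q)$, then $F^{-1}(C)$ contains a cube of side $\asymp h$. So \eqref{e:convex}, \eqref{e:curved} and Cauchy--Schwarz give $\int_C|r_C|^2\,d\mu\gtrsim h^4\mu(C)$. All the terms on the right of \eqref{e:positivity} are nonnegative, so their sum is $\gtrsim h^4\int_{F(Q)}W\,d\mu\gtrsim h^4$.

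\emph{The term $h^2/T^2$.} Divide $Q$ into equal cubes of side $\delta\in[ch/(2T),ch/T]$. Call such a cube cut if its image meets some $\partial\cP_t$. By condition (ii), the images of the cut cubes have total measure $\lesssim T\delta/h\le c$. If $c$ is a small constant, the uncut cubes fill at least half of $Q$.

The image of an uncut cube is connected, so it lies in a single cell of each tree. There, $x-P_\cF(x)$ is a convex combination of residuals $r_C$ with constant coefficients. By \eqref{e:curved}, inequality \eqref{e:convex} applies to $\varphi=\langle\nu,F-P_\cF\circ F\rangle$. Summing over the uncut cubes gives $\Err_1(\cF)\gtrsim\delta^2\asymp h^2/T^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:design}]
Let $\mathcal X$ be the finite-dimensional space of $\Z^d$-periodic, $\Sym$-valued functions that are affine on each simplex and have mean zero. We give it the inner product of $L^2([0,1]^d)$. To a simplicial partition $\cS$ of period $L$ we associate
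\[
e_\cS:=L^{-d}\sum_{\lambda\in\{0,\dots,L-1\}^d}q_{\cS+\lambda}\ -\ q^\star\ \in\ \mathcal X.
\]
This does not change if $L$ is replaced by a multiple. We shall prove that
\begin{equation}\label{e:unbounded}
\sup_\cS\,\langle e_\cS,\phi\rangle=+\infty\qquad\text{for every nonzero }\phi\in\mathcal X.
\end{equation}

Granting this, the convex hull of the $e_\cS$ lies in no half-space, so it is all of $\mathcal X$. In particular $0=\sum_j\theta_je_{\cS^{(j)}}$ for some finite convex combination. The moments of a rational simplex are rational, so each $e_\cS$ has rational coefficients on each simplex. The admissible vectors $(\theta_j)$ thus form a nonempty rational polytope, and we may take them rational. Choose a common period $L$, and list the translates $\cS^{(j)}+\lambda$, $\lambda\in\{0,\dots,L-1\}^d$, with integer multiplicities proportional to $\theta_j$. This gives the proposition.

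To prove \eqref{e:unbounded}, fix $\phi\ne0$ and put $\Lambda(S):=\int_S\langle q_S,\phi\rangle$. This quantity is invariant under integer translations of $S$. Let $Z\subset\Z^d$ be a finite set that spans $\R^d$ affinely, assign a type $\sigma_z$ to each $z\in Z$, and consider the cells
\[
S_n:=\bigcup_{z\in Z}(nz+\sigma_z),\qquad n=1,2,\dots
\]
After a translation, $Z\subseteq\{0,\dots,n_0-1\}^d$ for some $n_0$. The $n^d$ cells $S_n+\lambda$, $\lambda\in\{0,\dots,n-1\}^d$, are disjoint and lie in $[0,n_0n]^d$. Make each remaining simplex of this cube a cell by itself, and extend periodically. The resulting partition $\cS$ satisfies
\[
\langle e_\cS,\phi\rangle=(n_0n)^{-d}\int_{[0,n_0n]^d}\langle q_\cS,\phi\rangle-\langle q^\star,\phi\rangle=n_0^{-d}\Lambda(S_n)+O(1)
\]
as $n\to\infty$. It is therefore enough to choose $Z$ and the types so that $\Lambda(S_n)\to+\infty$. For a type $\sigma$, let $\phi_\sigma:=\int_\sigma\phi$. These matrices sum to zero.

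\emph{Case 1: some $\phi_\sigma$ is nonzero.} Then $\phi_\sigma\ne\phi_{\sigma'}$ for two types $\sigma,\sigma'$. Take $Z=\{0,1,2\}^d$, and let $q_Z$ be $y\otimes y$ minus its least-squares affine fit on $Z$. The polynomial $f:=\langle q_Z,\phi_\sigma-\phi_{\sigma'}\rangle$ has degree exactly two, so it does not vanish identically on $Z$. Its sum over $Z$ is zero, so $f(z_0)>0$ for some $z_0\in Z$. Give $z_0$ the type $\sigma$, and all other points the type $\sigma'$.

All simplices have the same volume, so the moments of the uniform distribution on $S_n/n$ converge to those of the uniform distribution on $Z$. By \eqref{e:q}, $n^{-2}q_{S_n}(nz+y)\to q_Z(z)$, uniformly for $y\in[0,1]^d$. Since $\sum_{z\in Z}q_Z(z)=0$,
\[
n^{-2}\Lambda(S_n)\longrightarrow\sum_{z\in Z}\langle q_Z(z),\phi_{\sigma_z}\rangle=f(z_0)>0.
\]

\emph{Case 2: every $\phi_\sigma$ is zero.} Choose a type $\sigma$ on which $\phi$ is not identically zero. On $\sigma$, the function $\phi$ is affine and orthogonal to the constants, so it is not orthogonal to all linear functions. Hence
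\[
\Phi(\beta,v):=\int_\sigma(\beta\cdot y)\,\langle v\otimes v,\phi(y)\rangle\,dy
\]
is a nonzero polynomial in $(\beta,v)$. Choose $\beta,v_1\in\Z^d$ with $\Phi(\beta,v_1)\ne0$ and $\beta\cdot v_1\ne0$, and integer vectors $v_2,\dots,v_d$ forming a basis of $\beta^\perp$. Let
\[
Z:=\pm\{0,1,3\}v_1+\{0,1\}v_2+\dots+\{0,1\}v_d,
\]
with a sign to be chosen, and give every point the type $\sigma$.

A uniform point of $Z$, minus its mean, has the form $\zeta=\sum_i\xi_iv_i$, with independent centered $\xi_i$. We have $\E\xi_i^3=0$ for $i\ge2$. The number $\gamma:=\E\xi_1^3/\E\xi_1^2$ is nonzero, and its sign is the one chosen in the definition of $Z$. Let $\Sigma_Z$ be the covariance of $\zeta$. The first coordinate of $y$ in the basis $(v_i)$ is $(\beta\cdot y)/(\beta\cdot v_1)$, so
\begin{equation}\label{e:skew}
\E\big[(\zeta^*\Sigma_Z^{-1}y)\,\zeta\otimes\zeta\big]=\gamma\,\frac{\beta\cdot y}{\beta\cdot v_1}\,v_1\otimes v_1.
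\end{equation}

A centered uniform point of $S_n$ is $n\zeta+\eta$, where $\eta$ is an independent centered uniform point of $\sigma$. Its covariance is $n^2\Sigma_Z+O(1)$, and its third moment tensor is $n^3\E\zeta^{\otimes3}+O(1)$. Insert this in \eqref{e:q} and average over $z\in Z$. The terms of order $n^2$ cancel, and \eqref{e:skew} gives, uniformly for $y\in\sigma$,
\[
\frac1{|Z|}\sum_{z\in Z}q_{S_n}(nz+y)=-n\gamma\,\frac{\beta\cdot(y-\bar y)}{\beta\cdot v_1}\,v_1\otimes v_1+O(1),
\]
where $\bar y$ is the centroid of $\sigma$. Since $\phi_\sigma=0$, we conclude that
\[
\Lambda(S_n)=-n\,|Z|\,\gamma\,\frac{\Phi(\beta,v_1)}{\beta\cdot v_1}+O(1).
\]
For one of the two signs this tends to $+\infty$, and \eqref{e:unbounded} is proved.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:shifts}]
Choose $g$ uniformly in $\{0,\dots,N-1\}^d$. With probability greater than $1/2$, we have $\ell(g)\not\equiv0\pmod N$ for all $\ell\in\cL$. In that case $kL\ell(g)$ runs through all residues modulo $N$. The Fourier series in \eqref{e:target} gives $\frac1N\sum_{j=0}^{N-1}b(s-j/N)=N^{-2}b(Ns)$, and (a) follows.

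For (b), a translation of $\tau$ can be absorbed into $y$. So we may assume $\tau=\{0<z_{\pi(1)}<\dots<z_{\pi(d)}<1/L\}$ for a permutation $\pi$. Put
\[
\ell_1:=z_{\pi(1)},\qquad\ell_i:=z_{\pi(i)}-z_{\pi(i-1)}\quad(2\le i\le d),\qquad\ell_0:=z_{\pi(d)}.
\]
The forms $\ell_1,\dots,\ell_d$ are a unimodular system of coordinates, and their sum is $\ell_0$. By linearity and equivalence of norms, it suffices to treat the monomials $\psi=\prod_{i=1}^d\ell_i^{\alpha_i}$ of degree at most $3$. Set $\alpha_0:=0$. Because $L\ge d$, the periodization of $1_\tau\psi$ is
\[
f(z)=\prod_{i=0}^df_i(\ell_i(z)),\qquad f_i(s):=\{s\}^{\alpha_i}1_{(0,1/L)}(\{s\}).
\]

Each $f_i$ has bounded variation. By summation by parts, the discrete Fourier coefficients of $j\mapsto f_i(\ell_i(y)+j/N)$ satisfy $|\hat f_i(a)|\lesssim\omega(a):=1/\max(1,|a|)$ for $|a|<N/2$, uniformly in $y$. For $j\in\Z^d$,
\[
f(y+j/N)=\sum_{a=(a_0,\dots,a_d)}\Big(\prod_{i=0}^d\hat f_i(a_i)\Big)e^{2\pi i\,\ell_a(j)/N},\qquad\ell_a:=\sum_{i=0}^da_i\ell_i.
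\]
Averaging over all $j$ modulo $N$ keeps the terms for which the form $\ell_a$ is zero modulo $N$. This average is a Riemann sum of mesh $1/N$, and equals $\int_\tau\psi+O(1/N)$. Averaging over $j=-kg$ keeps the terms with $\ell_a(g)\equiv0$. The difference of the two averages is thus at most a constant times
\[
\Omega_\pi(g):=\sum_{a:\ \ell_a\not\equiv0,\ \ell_a(g)\equiv0}\ \prod_{i=0}^d\omega(a_i),
\]
which depends neither on $y$ nor on $\alpha$.

A nonzero linear form modulo the prime $N$ vanishes at $g$ with probability $1/N$. Hence $\E\sum_\pi\Omega_\pi(g)\lesssim N^{-1}\log^{d+1}N$. With probability at least $1/2$ the sum is at most twice its mean. So some $g$ satisfies both (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
For bounded $T$ a single Voronoi partition suffices, by Lemma \ref{l:pca}. Otherwise, let $J$ be the number of charts. By Bertrand's postulate there is a prime $N\asymp T$, large enough for Lemma \ref{l:shifts}, with $JmN\le T$. Take the forest of Sec.~\ref{s:assembling}. Since $W=1+O(h)$, it is enough to bound, for each chart $F$, the sum $\sum w_{t,C}1_Cr_C$ over its $mN$ trees. This sum vanishes outside $F(K_1)$.

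Fix $u\in K_1$ with $F(u)$ on no cell boundary, and consider the tree $(i,k)$. There are unique $S\in\cS_i^0$ and $y\in S$ with $y\equiv u/h-s_k\pmod{\Z^d}$. The cell containing $F(u)$ is $F(u'+hS)$, with anchor $u'=u-hy$. By \eqref{e:R}, its weighted residual at $F(u)$ is
\[
\frac{h^2}{mN}\,\chi(u-hy)\,R_S(u-hy,h,y).
\]
Apply Taylor's formula in $h$, with $u$ and $y$ held fixed. By Lemma \ref{l:pca}(a), this equals
\begin{equation}\label{e:taylor}
\frac1{mN}\Big(h^2\chi(u)H_u[q_S(y)]+h^3\psi_{S,u}(y)+O(h^4)\Big),
\end{equation}
where
\[
\psi_{S,u}(y):=\chi(u)\,\partial_hR_S(u,0,y)-\sum_{j=1}^dy_j\,\partial_{u_j}\big(\chi(u)H_u\big)[q_S(y)].
\]
This is a polynomial in $y$ of degree at most $3$, bounded on $S$ uniformly in $u$. Its integral over $S$ is zero: for the first term by Lemma \ref{l:pca}(b), and for the second because $q_S$ is orthogonal to linear functions.

Now sum \eqref{e:taylor} over $i$ and $k$. Since $q_S(y)=q_{\cS_i}(u/h-s_k)$, identity \eqref{e:design} and Lemma \ref{l:shifts}(a) show that the first terms add up to
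\[
h^2\chi(u)L^{-2}\,H_u\Big[\frac1N\sum_kq^\star\big(L(u/h-s_k)\big)\Big]=O(h^2N^{-2}).
\]
The second terms add up to
\[
\frac{h^3}m\sum_{i=1}^m\sum_{S\in\cS_i^0}\frac1N\sum_k\sum_{\lambda\in\Z^d}(1_S\psi_{S,u})(u/h-s_k-\lambda).
\]
Apply Lemma \ref{l:shifts}(b) on each of the finitely many small simplices involved. Since $\int_S\psi_{S,u}=0$, the result is $O(h^3N^{-1}\log^{d+1}N)$. The remainders add up to $O(h^4)$. This proves \eqref{e:upper}.

For a compact subset $F(K)$ of one chart, use that chart alone, with $\chi=1$ near $K$. For small $h$, all cells that meet $F(K)$ have weight $1/(mN)$. Giving this weight to all the other cells changes nothing on $F(K)$.

If $\M$ is a torus, let $F:\R^d\to\M$ be a smooth map inducing a diffeomorphism from $\R^d/\Z^d$, and replace $h$ by $1/\lceil1/h\rceil$. The partitions $h(s_k+\cS_i)$ are then $\Z^d$-periodic, so they descend to $\M$. The computation above applies with $\chi\equiv1$.
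\end{proof}

\begin{proof}[Proof of Theorem \ref{t:boxes}]
The term $h^4$ is given by Theorem \ref{t:lower}. For the term $h^2/T$, we identify cells near $F(u_0)$ with their preimages in $\R^d$, and discard those of weight zero. Choose a linear map $\Theta:\R^D\to\Sym$ with $\Theta H_{u_0}=I$, and put
\[
g_C:=\Theta\,r_C\circ F,\qquad G:=\sum_{t,C}w_{t,C}1_Cg_C.
\]
Near $u_0$ we have $|G|\lesssim\Err_\infty(\cF)$ almost everywhere. Let $Q$ be the open cube of side $\Gamma h$ centered at $u_0$, where $\Gamma$ is a large constant to be fixed. Apply Lemma \ref{l:pca} with a base point $u\in C$, and use $H_u=H_{u_0}+O(\Gamma h)$. For every cell that meets $Q$ we get
\begin{equation}\label{e:gC}
|\nabla g_C|\lesssim h,\qquad|\nabla g_C-\nabla q_C|\lesssim\Gamma h^2\qquad\text{on }\overline C,
\end{equation}
with constants independent of $\Gamma$, once $h$ is small in terms of $\Gamma$.

Let $E$ be a facet of one of the polytopes forming a cell. Let $\nu_E$ be its outer unit normal, and $\tau_1,\dots,\tau_{d-1}$ an orthonormal basis of $\nu_E^\perp$. For a $\Sym$-valued function $g$, write
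\[
\dv_Eg:=\sum_{j=1}^{d-1}\partial_{\tau_j}\big(\tau_j^*\,g\,\nu_E\big),
\]
which does not depend on the basis. We estimate in two ways the quantity
\[
\mathcal I:=\sum_{t,C}w_{t,C}\sum_E\int_{E\cap Q}\dv_Eg_C,
\]
where $E$ runs over the facets of all the polytopes forming $C$.

\emph{Lower bound for $\mathcal I$.} Let $\Delta$ be one of these polytopes. If $g$ is affine, then $\dv_Eg$ is constant on each facet and has opposite values on opposite facets. Opposite facets of $\Delta$ have equal areas, so $\sum_E\int_E\dv_Eg=0$. Also, $\dv_E(y\otimes y)=(d-1)\,y\cdot\nu_E$. The divergence theorem therefore gives
\[
\sum_{E\subset\partial\Delta}\int_E\dv_Eq_C=d(d-1)|\Delta|.
\]
The facets of a cell have total area $O(h^{d-1})$, and $|C|\asymp h^d$. By \eqref{e:gC}, a cell with $\overline C\subset Q$ contributes
\[
w_{t,C}\big(d(d-1)|C|+O(\Gamma h^{d+1})\big)\ge w_{t,C}|C|
\]
to $\mathcal I$, for small $h$. Any other cell that meets $Q$ lies within $O(h)$ of $\partial Q$, and contributes $O(w_{t,C}|C|)$. Since $A^{-1}\le W\le A$,
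\[
\mathcal I\ge A^{-1}(\Gamma-O(1))^dh^d-O(\Gamma^{d-1}h^d).
\]
We now fix $\Gamma$ so large that $\mathcal I\ge h^d$.

\emph{Upper bound for $\mathcal I$.} Group the facets that meet $Q$ according to the hyperplane containing them. Let $\Pi$ be such a hyperplane, containing $k_\Pi$ facets counted with multiplicity. Consider on $\Pi\cap Q$ the vector field
\[
V_\Pi:=\sum_{t,C}w_{t,C}\sum_{E\subset\Pi}1_E\,g_C\,\nu_E.
\]
Let $\nu$ be a unit normal of $\Pi$. At a point $y\in\Pi\cap Q$ that lies on none of the other hyperplanes, $V_\Pi(y)=\lim_{s\downarrow0}\big(G(y-s\nu)-G(y+s\nu)\big)\nu$, where we use the version of $G$ that is continuous off the hyperplanes. Hence $|V_\Pi|\lesssim\Err_\infty(\cF)$ almost everywhere on $\Pi\cap Q$.

Fix $j$, and consider a line in $\Pi$ parallel to $\tau_j$. The facets are convex, so they divide the part of the line in $Q$ into at most $2k_\Pi+1$ intervals, on each of which all the $1_E$ are constant. On one such interval, the integral of
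\[
\sum_{t,C}w_{t,C}\sum_{E\subset\Pi}1_E\,\partial_{\tau_j}(\tau_j^*g_C\nu_E)
\]
is the increment of $\tau_j\cdot V_\Pi$. For almost every line, this increment is $O(\Err_\infty(\cF))$. The lines that meet $Q$ form a set of $(d-2)$-dimensional measure $O(h^{d-2})$; when $d=2$ there is just one line. Integrating over the lines and summing over $j$, we find that $\Pi$ contributes $O(k_\Pi h^{d-2}\Err_\infty(\cF))$ to $\mathcal I$.

Each tree has $O(1)$ facets meeting $Q$, so $\sum_\Pi k_\Pi\lesssim T$. Altogether
\[
h^d\le\mathcal I\lesssim Th^{d-2}\Err_\infty(\cF),
\]
which is the desired lower bound.

For the converse, run the construction of Sec.~\ref{s:assembling} with $m=1$, taking for $\cS_1$ the partition into cubes of side $1/L$. Include $F$ among the charts, and choose the partition of unity so that the other cutoffs vanish near $\overline U$. The cells of positive weight in $U$ are then cubes in the chart $F$. Expansion \eqref{e:taylor} still holds. Both $q_S$ and $\psi_{S,u}$ have integral zero over $S$, so Lemma \ref{l:shifts}(b) applies to both terms. It gives $\Err_\infty(\cF)\lesssim h^2N^{-1}\log^{d+1}N+h^4$ with $N\asymp T$. For bounded $T$, use a single one of the trees built in the chart $F$, with equal weights.
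\end{proof}

\end{document}
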